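\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{hip}{Hypothesis}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Variable structure control of heat equations with uncertain conductivity: when bounded controls can enforce sliding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a heat equation on a bounded domain of $\R^n$ and a finite time interval, with finitely many Neumann inputs. Of the conductivity $a(t,x)$ we know only ellipticity bounds and a concave modulus of continuity $\omega$ in time. The sliding surface is defined by $H^2$ weights that are transversal to the inputs and not all constant. For bounded data and disturbances, we prove that a relay of fixed gain enforces ideal sliding for all these conductivities if and only if $n=1$ or $\int_0^1\omega(t)^2\,dt/t<\infty$. In one dimension all uniformly elliptic measurable conductivities are allowed. When $n\ge2$ and the integral diverges, changing the controller or the weights does not help. For a Baire-generic continuous isotropic conductivity with that modulus, no nonconstant solution of the source-free equation with bounded boundary flux stays on any such surface during any time interval. The equivalent control of a nonconstant sliding motion is then square integrable but unbounded, and the gains of its Faedo--Galerkin approximations diverge.
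\end{abstract}

\section{Introduction}\label{sec1}

Sliding mode control is used mainly because it needs little information about the plant. In finite dimensions, if the input is transversal to the sliding surface, a relay whose gain dominates the drift keeps the state exactly on the surface. Only a bound on the drift has to be known \cite{Utk}. For a partial differential equation the drift contains an unbounded operator, and it is not clear that this principle survives when the operator is itself uncertain.

For distributed controls we refer to \cite{Orl,BCGMR}. For boundary controls, Levaggi \cite{Lev05}, following Zolezzi \cite{Zol}, obtained sliding motions as limits of Faedo--Galerkin approximations. Her framework allows operators that are only measurable in time, and produces a square integrable control. It requires a growth condition on the approximating controls, which was relaxed in \cite{Lev13}. In \cite{Lev05} the gains are estimated for the Laplacian with a potential, by moving the operator onto the weight that defines the surface. Later designs treat one-dimensional heat processes \cite{CRS,PO}, take an eigenfunction of the adjoint operator as weight \cite{BMP}, or reduce a time-invariant plant to an integro-differential equation \cite{Pol}. As far as we know, it has not been determined whether bounded controls can enforce sliding in a heterogeneous medium whose conductivity is unknown and varies in time.

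We settle this question for the Neumann problem of \cite{Lev05}, on a finite horizon and for transversal $H^2$ weights that are not all constant. In one space dimension the finite-dimensional principle holds in full: ellipticity bounds and bounds on the data determine a sufficient gain. In higher dimensions it holds exactly when the modulus of continuity of the conductivity in time satisfies the square Dini condition. In both cases the controller measures only the sliding variable. The state-dependent gain of \cite{Lev05}, and the observer suggested there to estimate it, are not needed. In all remaining cases there are continuous isotropic conductivities, arbitrarily close to a constant, for which the source-free equation has no nonconstant sliding motion with bounded control. One such conductivity excludes all initial states, time intervals and surfaces of this kind at once.

The negative result is related to non-autonomous maximal regularity. Sufficient conditions of Dini type are given in \cite{HO}, and counterexamples for differential operators in \cite{Kry,BMV,Nie}. Those counterexamples concern Sobolev norms of particular solutions. Here we must show that the time derivative of \emph{every} nonconstant solution is unbounded even when it is tested against \emph{one smooth function}. This cannot happen in one dimension, where the examples of \cite{Kry} live. Square Dini conditions are known to be sharp in a different problem, that of elliptic measure \cite{FJK}. We borrow the lamination formula of homogenization theory \cite{Tar}, the complex Riesz products of Salem and Zygmund \cite{SZ}, and the strategy of proving estimates that grow more slowly than the gain, used for instance in \cite{BCGMR}.

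Section \ref{sec2} describes the control problem. Section \ref{sec3} contains the two main theorems and their proofs. In Section \ref{sec4} we apply them to the equivalent control and to Faedo--Galerkin approximations.

\section{Setting and problem statement}\label{sec2}

Let $\Omega\subset\R^n$ be bounded, open and connected, with smooth boundary $\Gamma$ and outer normal $\nu$. Let $T>0$. We study
\begin{equation}\label{pde}
\begin{array}{ll}
\partial_t y=\dv(a(t,x)\nabla y)+q(t,x)y+f(t,x) & \text{in }(0,T)\times\Omega,\\[2pt]
a\nabla y\cdot\nu=(u(t)+d(t))\cdot g & \text{on }(0,T)\times\Gamma,\\[2pt]
y(0)=y_0 .
\end{array}
\end{equation}
The control $u$ and the disturbance $d$ take values in $\R^m$, and $g\in L^2(\Gamma)^m$ is given. The controller does not know $a,q,f,d$ or $y_0$.

\begin{ex}\label{ex1}
Let $m=1$, and suppose that we want to keep $z=\int_\Omega y\gamma\,dx$ at zero. The derivative of $z$ contains the term $\int_\Omega a\nabla y\cdot\nabla\gamma\,dx$, which the control has to balance. If $a=1$ and $\partial_\nu\gamma=0$, as in \cite{Lev05}, Green's formula bounds this term by the $L^2$ norm of $y$. For a conductivity that is rough in $x$ this step is not available. The energy inequality shows only that the term is square integrable in time.
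\end{ex}

\subsection{Variational formulation}

Let $H=L^2(\Omega)$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The same symbols are used for vector fields, and with a subscript $\Gamma$ for $L^2(\Gamma)$. On $\R^m$, $|\cdot|$ is the Euclidean norm. Let $V=H^1(\Omega)$, with norm $\|\cdot\|$ and duality pairing $\la\cdot,\cdot\ra$. We put $\|v\|=\infty$ if $v\notin V$. Recall the trace inequality
\begin{equation}\label{trace}
|v|_\Gamma^2\le C\,|v|\,\|v\| .
\end{equation}
Time intervals $J$ are compact and have positive length. We write $W(J)=L^2(J;V)\cap H^1(J;V')$, which embeds in $C(J;H)$.

A \emph{conductivity} is a measurable field $a(t,x)$ of real symmetric matrices with $\lambda\,\Id\le a\le\Lambda\,\Id$ for some $0<\lambda<\Lambda$. Isotropic conductivities are identified with scalar functions. For square integrable $F,f,G$ and an initial value in $H$, the equation
\begin{equation}\label{lin}
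\la\dot y,v\ra+(a\nabla y+F,\nabla v)=(f,v)+(G,v)_\Gamma\qquad\forall v\in V
\end{equation}
has a unique solution in $W(J)$ \cite{LM}. Problem (\ref{pde}) means (\ref{lin}) with $F=0$, with $G=(u+d)\cdot g$, and with $qy+f$ in place of $f$. A solution is called \emph{constant} if it depends on neither $t$ nor $x$.

The sliding surface is
\[
S=\{y\in H:\ s(y)=0\},\qquad s(y)=\big((y,\gamma_1),\dots,(y,\gamma_m)\big).
\]
The following hypothesis is in force throughout.

\begin{hip}\label{hyp}
The weights $\gamma_i$ belong to $H^2(\Omega)$ and are not all constant. The matrix $\big((g_j,\gamma_i)_\Gamma\big)$ is invertible.
\end{hip}

Invertibility is the transversality condition of \cite{Lev05}. After a linear change of the weights, which preserves $S$, we assume that this matrix is the identity. A single constant weight is excluded because the conductivity then does not appear in the derivative of $s(y)$.

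A \emph{modulus} is a nondecreasing concave function $\omega:(0,\infty)\to(0,\infty)$. We do not require $\omega(0+)=0$. For fixed $0<\lambda<\Lambda$, let $\A_\omega$ be the class of conductivities with these bounds such that
\[
\|a(t,\cdot)-a(t',\cdot)\|_\infty\le\omega(|t-t'|)\qquad(t\ne t').
\]
No regularity in $x$ is assumed. The choice $\omega\equiv\Lambda-\lambda$ gives all measurable conductivities with these bounds. We say that the data have \emph{size} $R$ if $|y_0|$, $\|q\|_\infty$, $\|d\|_\infty$ and $\|f\|_{L^\infty(0,T;H)}$ are at most $R$.

With $z=s(y)$, the relay of gain $\rho$ is
\begin{equation}\label{relay}
u=-\rho\,z/|z|\quad\text{if }z\ne0,\qquad |u|\le\rho\quad\text{if }z=0 .
\end{equation}
The closed loop always has a solution. Indeed, the Lipschitz feedbacks $-\rho z/\max\{|z|,\eps\}$ give solutions that are bounded in $W(0,T)$. Along a sequence $\eps\to0$ the states converge weakly, the controls weakly* and the outputs $z$ uniformly. The limit satisfies (\ref{pde}) and (\ref{relay}). Our problem is to decide whether one gain forces these solutions onto $S$ for every $a\in\A_\omega$.

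\section{Main results}\label{sec3}

\begin{teo}\label{main}
Assume Hypothesis \ref{hyp} and let $\omega$ be a modulus. The following statements are equivalent.
\begin{itemize}
\item[(i)] Either $n=1$, or
\begin{equation}\label{dini}
\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty .
\end{equation}
\item[(ii)] For every $R$ there are $\rho_0$ and $C$ with the following property. For all $\rho\ge\rho_0$, all $a\in\A_\omega$ and all data of size $R$, every solution of (\ref{pde}), (\ref{relay}) satisfies
\[
y(t)\in S\qquad\text{for }C/\rho\le t\le T .
\]
If moreover $y_0\in S$ and $\|y_0\|\le R$, then $y(t)\in S$ on all of $[0,T]$.
\item[(iii)] For every continuous isotropic $a\in\A_\omega$, the system with $q=f=d=0$ has, on some time interval and with some bounded control, a nonconstant solution that lies in $S$.
\end{itemize}
\end{teo}

The implication from (iii) to (i) follows from a stronger statement, in which neither the actuators nor the weights are fixed. Let $X_\omega$ be the Banach space obtained by closing $C^\infty([0,T]\times\overline\Omega)$ in the norm
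\[
\|a\|_\omega=\|a\|_\infty+\sup_{t\ne t'}\frac{\|a(t,\cdot)-a(t',\cdot)\|_\infty}{\omega(|t-t'|)} .
\]
Its elements are continuous scalar functions, and the norm is submultiplicative. Since $\omega(t)/t$ is nonincreasing, the norm is dominated by the $C^1$ norm, so polynomials are dense. Let $X_\omega^+$ be the open subset of strictly positive functions.

\begin{teo}\label{generic}
Let $n\ge2$ and let the modulus $\omega$ violate (\ref{dini}). Every $a$ in a dense $G_\delta$ subset of $X_\omega^+$ has the following property.

Let $J\subset[0,T]$ be any interval, and let $y\in W(J)$ solve (\ref{lin}) with $F=0$, $f=0$ and any $G\in L^\infty(J;L^2(\Gamma))$. Let $\gamma:J\to H^2(\Omega)$ be H\"older continuous, with $|\nabla\gamma(t)|>0$ for all $t$. If $t\mapsto\la\dot y(t),\gamma(t)\ra$ is essentially bounded on $J$, then $y$ is constant.
\end{teo}

In particular, for such $a$ and $y$ and any nonconstant $\gamma\in H^2(\Omega)$, the function $(y(t),\gamma)$ is not Lipschitz on any interval on which $y$ is nonconstant. Weights that depend on time will allow us to treat nonlinear surfaces in Corollary \ref{nonlin}.

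\subsection{Two gradient estimates}

The first estimate is used in the proofs of both theorems. When a time $t_0$ has been fixed, we write $\tau=t_0-t$.

\begin{lem}\label{key}
Let $0<\tau_0\le1$ and let $y$ solve (\ref{lin}) on $[t_0-\tau_0,t_0]$, with initial value $y_*$. Suppose that
\[
\|a(t)-a(t_0)\|_\infty\le h(\tau)\le\lambda/4,\qquad \Sigma:=\int_0^{\tau_0}h(\tau)^2\,\frac{d\tau}{\tau}<\infty .
\]
Then, for every $F_0\in H^n$,
\begin{multline*}
\|y(t_0)\|^2\le Ce^{C\Sigma}\bigg[\min\Big\{\frac{|y_*|^2}{\tau_0},\|y_*\|^2\Big\}+|F_0|^2\\
+\int_0^{\tau_0}\Big(|f|^2+\frac{|F-F_0|^2}{\tau}+\frac{|G|_\Gamma^2}{\sqrt\tau}\Big)d\tau\bigg],
\end{multline*}
where $C$ depends only on $\lambda$, $\Lambda$ and $\Omega$.
\end{lem}

\begin{proof}
Put $a_0=a(t_0)$, $[v,w]=(a_0\nabla v,\nabla w)+(v,w)$ and $[v]^2=[v,v]$. Let $L\ge1$ be the self-adjoint operator of this form. For $\tau>0$ define
\[
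w=L(1+\tau L)^{-1}y(t),\qquad \En=(w,y),\qquad D=[w,y].
\]
The spectral theorem gives
\[
[y]^2=\En+\tau D,\quad |w|^2\le D,\quad [w]^2\le D/\tau,\quad \En\le\min\{|y|^2/\tau,[y]^2\}.
\]
By (\ref{trace}) we also have $|w|_\Gamma\le C\tau^{-1/4}\sqrt D$.

Assume first that $F_0=0$. The operator $L(1+\tau L)^{-1}$ is bounded on $V$ and on $V'$, and depends smoothly on $\tau>0$. Hence $\En$ is locally absolutely continuous for $t<t_0$, and $\dot\En=|w|^2+2\la\dot y,w\ra$. Taking $v=w$ in (\ref{lin}) we find
\[
\dot\En\le-D+2\En+\frac{2h}{\lambda}\sqrt{\En+\tau D}\sqrt{\frac D\tau}
+C\sqrt D\Big(|f|+\frac{|F|}{\tau^{1/2}}+\frac{|G|_\Gamma}{\tau^{1/4}}\Big).
\]
The third term is at most $D/2+(2h/\lambda)\sqrt{\En D/\tau}$. By Young's inequality,
\[
\dot\En\le C\Big(1+\frac{h^2}{\tau}\Big)\En+C\Big(|f|^2+\frac{|F|^2}{\tau}+\frac{|G|_\Gamma^2}{\sqrt\tau}\Big).
\]
Gronwall's lemma bounds $\En(t)$, for all $t<t_0$, by the right-hand side in the statement. For $\sigma>\tau$ we have $(L(1+\sigma L)^{-1}y(t),y(t))\le\En(t)$. Letting first $t\to t_0$ and then $\sigma\to0$ gives the same bound for $[y(t_0)]^2$.

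For general $F_0$, define $\varphi\in V$ by $[\varphi,v]=(F_0,\nabla v)$ for all $v\in V$. Then $\|\varphi\|\le C|F_0|$. The function $y+\varphi$ solves (\ref{lin}) with $F-F_0-(a-a_0)\nabla\varphi$ in place of $F$ and $f-\varphi$ in place of $f$. Its initial value of $\En$ is at most twice that of $y$ plus $2[\varphi]^2$. We apply the last differential inequality to $y+\varphi$ and absorb the resulting factor $1+\Sigma$ in the exponential.
\end{proof}

In one dimension no regularity of $a$ is needed, provided the gradient is measured in $L^1$. The next lemma is a quantitative form of the classical fact that one-dimensional diffusion does not increase total variation.

\begin{lem}\label{oned}
Let $n=1$, let $a$ be any conductivity, and let $y$ solve (\ref{lin}) on $[0,T]$ with $F=0$, $f\in L^\infty(0,T;H)$, $G$ bounded and $y(0)=y_0$. For almost every $t_0$,
\[
\|\partial_xy(t_0)\|_{L^1}\le C\min\Big\{\frac{|y_0|}{\sqrt{t_0}},\|y_0\|\Big\}
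+C\int_0^{t_0}\Big(\frac{|f|}{\tau^{1/2}}+\frac{|G|_\Gamma}{\tau^{3/4}}\Big)d\tau ,
\]
where $C$ depends only on $\lambda$ and $\Omega$.
\end{lem}

\begin{proof}
It suffices to estimate $(y(t_0),\psi')$ for $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_\infty\le1$. By the energy inequality this quantity is continuous under almost everywhere convergence of conductivities with fixed bounds. We may therefore assume that $a$ is smooth.

Let $\Psi$ solve $\Psi_\tau=a\Psi_{xx}$, with $\Psi=0$ on $\Gamma$ and $\Psi=\psi$ at $\tau=0$. Then $w=\Psi_x$ has mean zero and solves $w_\tau=(aw_x)_x$, with $w_x=0$ on $\Gamma$. Testing (\ref{lin}) with $w$ gives
\begin{equation}\label{dual}
(y(t_0),\psi')=(y_0,w|_{\tau=t_0})+\int_0^{t_0}\big((f,w)+(G,w)_\Gamma\big)\,d\tau .
\end{equation}
By the maximum principle, $\|\Psi\|_\infty\le1$ and $\|w(\tau)\|_\infty$ is nonincreasing. Thus $|w|^2=-(\Psi,w_x)\le C|w_x|$, and
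\[
\frac{d}{d\tau}|w|^2\le-2\lambda|w_x|^2\le-c|w|^4 .
\]
It follows that $|w(\tau)|^2+\int_{\tau/2}^\tau|w_x|^2\le C/\tau$. Since $\|w\|_\infty^2\le2|w||w_x|$, we obtain
\[
\frac\tau2\,\|w(\tau)\|_\infty^4\le4\int_{\tau/2}^{\tau}|w|^2|w_x|^2\le C\tau^{-2}.
\]
We insert the bounds $|w|\le C\tau^{-1/2}$ and $\|w\|_\infty\le C\tau^{-3/4}$ in (\ref{dual}). If $y_0\in V$, we also have $(y_0,w)=-(y_0',\Psi)\le C\|y_0\|$.
\end{proof}

\subsection{Sliding under relay control}

\begin{proof}[Proof that (i) implies (ii)]
Let $\rho\ge1$. The constants below are independent of $\rho$, of $a\in\A_\omega$ and of the data of size $R$. Testing the equation with the weights gives
\begin{equation}\label{zdot}
\dot z=u+\phi,\qquad \phi_i=d_i+(qy+f,\gamma_i)-(a\nabla y,\nabla\gamma_i).
\end{equation}
The drift $\phi$ depends on the control through $y$. We show that it grows more slowly than $\rho$.

Since $\dot z=0$ almost everywhere on $\{z=0\}$, (\ref{relay}) gives $\rho\frac{d}{dt}|z|=-u\cdot\dot z$ almost everywhere. Hence
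\begin{equation}\label{zen}
\rho\frac{d}{dt}|z|+\frac12|u|^2\le\frac12|\phi|^2\le C(1+\|y\|^2).
\end{equation}
Testing the equation with $y$ and using (\ref{trace}), we get for every $\eta>0$
\begin{equation}\label{yen}
\frac{d}{dt}|y|^2+\lambda\|y\|^2\le\eta|u|^2+C_\eta(1+|y|^2).
\end{equation}
Add $4\eta$ times (\ref{zen}) to (\ref{yen}), with $\eta$ small and fixed. Gronwall's lemma yields
\begin{equation}\label{apriori}
\sup_{[0,T]}\big(|y|^2+\rho|z|\big)+\int_0^T\big(\|y\|^2+|u|^2\big)dt\le C(1+\rho|z(0)|)\le C\rho .
\end{equation}
Fix $t_0$. Use $|u|\le\rho$ for $\tau<1/\rho$, and (\ref{apriori}) for $\tau>1/\rho$. With the Cauchy--Schwarz inequality in the second integral, this gives
\[
\int_0^{t_0}\frac{|u|^2}{\tau^{1/2}}\,d\tau\le C\rho^{3/2},\qquad
\int_0^{t_0}\frac{|u|}{\tau^{3/4}}\,d\tau\le C\rho^{3/4}.
\]
Moreover $|qy+f|\le C\rho^{1/2}$.

If (\ref{dini}) holds, choose $\delta\in(0,1]$ with $\omega(\delta)\le\lambda/4$, and apply Lemma \ref{key} with $h=\omega$ and $\tau_0=\min\{t_0,\delta\}$. If $n=1$, apply Lemma \ref{oned} and note that $\gamma_i'\in L^\infty$. In both cases
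\[
|\phi(t_0)|\le C\big(\min\{t_0^{-1/2},\|y_0\|\}+\rho^{3/4}\big)\qquad\text{for almost every }t_0 .
\]
For large $\rho$ we therefore have $|\phi|\le\rho/2$ on $[1/\rho,T]$, and on $[0,T]$ if $\|y_0\|\le R$. There $\frac{d}{dt}|z|\le-\rho/2$ whenever $z\ne0$. Since $|z|\le C$ by (\ref{apriori}), both assertions of (ii) follow.
\end{proof}

\subsection{Generic absence of sliding}

We now prove Theorem \ref{generic}, so $n\ge2$ and (\ref{dini}) fails. For an interval $J\subset[0,T]$ and a positive integer $M$, a \emph{$(J,M)$-motion} of a conductivity $a$ is a triple $(y,G,\gamma)$ such that $y\in W(J)$ solves (\ref{lin}) with $F=0$ and $f=0$, and
\[
|y(t)|,\ |G(t)|_\Gamma,\ |\la\dot y(t),\gamma(t)\ra|\le M\ \text{ a.e. in }J,\qquad
\|\gamma\|_{C^{0,1/M}(J;H^2)}\le M .
\]
Fix an interior point $t_0$ of $J$, a function $\zeta\in C_c^\infty(\Omega)$ and a unit vector $e$. For $v\in H$ and $w\in H^2(\Omega)$ put
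\[
\Pi(v,w)=-\big(v,\partial_e(\zeta^4\partial_ew)\big).
\]
If $v\in V$, this equals $\int_\Omega\zeta^4\,\partial_ev\,\partial_ew\,dx$. Let $\F=\F(J,M,t_0,\zeta,e)$ be the set of conductivities, isotropic or not, that have a $(J,M)$-motion with
\begin{equation}\label{nondeg}
|\Pi(y(t_0),\gamma(t_0))|\ge1/M .
\end{equation}
The main step is to show that $\F\cap X_\omega^+$ is nowhere dense.

We begin with compactness. Let $(y_k,G_k,\gamma_k)$ be $(J,M)$-motions of conductivities $a_k$ with common ellipticity bounds. Along a subsequence:
\begin{itemize}
\item $y_k\to y$ weakly in $W(J)$ and strongly in $L^2(J;H)$. The convergence is locally uniform in the interior of $J\times\Omega$, by the De Giorgi--Nash H\"older estimate \cite[Ch.~III]{LSU};
\item $G_k\to G$ weakly*, and $a_k\nabla y_k\to\xi$ weakly in $L^2(J\times\Omega)^n$;
\item $\gamma_k\to\gamma$ in $C(J;V)$, and weakly in $H^2$ at each time.
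\end{itemize}
The bounds defining a motion pass to the limit, and so does (\ref{nondeg}). Thus $(y,G,\gamma)$ is a $(J,M)$-motion of any conductivity $a$ for which $\xi=a\nabla y$. This identity holds if $a_k\to a$ uniformly, so $\F\cap X_\omega^+$ is closed in $X_\omega^+$. The set $\F$ is also closed under lamination. We include the short classical argument.

\begin{lem}\label{lam}
Let $a$ and $r$ be smooth real functions on $[0,T]\times\overline\Omega$, with $a>0$ and $\|r\|_\infty\le1/2$. Let $\ell$ be a unit vector and $E=\Id-2\ell\otimes\ell$. If
\[
a_k=a\,\big(1+2r\cos(k\ell\cdot x)+r^2\big)
\]
belongs to $\F$ for all positive integers $k$, then $a(\Id+r^2E)\in\F$.
\end{lem}

\begin{proof}
We identify $\xi$. As a function of $\vartheta$, $\alpha=a(1+2r\cos\vartheta+r^2)$ has mean $a(1+r^2)$ and harmonic mean $a(1-r^2)$. Let $\varphi$ be a test function in the interior of $J\times\Omega$. For $e'\perp\ell$ the derivatives $\partial_{e'}a_k$ are uniformly bounded, so
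\[
\iint\varphi\,a_k\partial_{e'}y_k=-\iint y_k\,\partial_{e'}(\varphi a_k)\longrightarrow\iint\varphi\,a(1+r^2)\,\partial_{e'}y .
\]
Next, let $\Phi(t,x,\vartheta)$ be the primitive in $\vartheta$, vanishing at $\vartheta=0$, of
\[
\varphi\,\Big(\frac1\alpha-\frac1{a(1-r^2)}\Big).
\]
It is periodic in $\vartheta$. Testing the equation for $y_k$ with $k^{-1}\Phi(t,x,k\ell\cdot x)$ gives
\[
\iint\varphi\,\Big(\partial_\ell y_k-\frac{a_k\partial_\ell y_k}{a(1-r^2)}\Big)=O(1/k).
\]
Hence $\xi\cdot\ell=a(1-r^2)\partial_\ell y$. Together, the two identities say that $\xi=a(\Id+r^2E)\nabla y$.
\end{proof}

The construction below uses a shear, which couples the derivatives in $x_1$ and $x_2$. Shortly before $t_0$, small pulses of the shear turn the mean gradient in $x_1$ into oscillations in $x_2$ at many scales. Their squared amplitudes add up, and the sum can be large because (\ref{dini}) fails. A small time-independent shear, correlated with these oscillations, turns them back into a large mean flux in the direction $x_1$.

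\begin{prop}\label{spike}
The set $\F\cap X_\omega^+$ has empty interior.
\end{prop}

\begin{proof}
Suppose that it contains a ball. We may take its centre $a$ to be smooth. Choose coordinates with $e=e_1$ and put $\ell=(e_1-e_2)/\sqrt2$. Then $E$ exchanges $e_1$ and $e_2$ and fixes the other basis vectors. Fix a nonzero $\theta\in C_c^\infty(1,2)$ with $0\le\theta\le1$, and set
\[
\bar a(x)=a(t_0,x),\qquad
\kappa(x)=\int_0^\infty e^{-\bar a(x)\sigma}\theta(\sigma)\,d\sigma,\qquad
\chi=\zeta\,(\kappa\bar a^2)^{-1/4}.
\]
Let $K\ge1$ be arbitrary. We construct a sequence indexed by $j$, and always take $j$ large in terms of $K$. Constants are independent of $j$, and depend on $K$ only where this is indicated.

\medskip\noindent\emph{Step 1: the conductivities.}
Put $k_l=4^l$. Since (\ref{dini}) fails, there is $N_j$ with $\sum_{l=j}^{N_j}\omega(k_l^{-2})^2\ge j^2$. Below, $l$ runs from $j$ to $N_j$. Choose positive numbers $c_l$, depending on $j$ and proportional to $\omega(k_l^{-2})$, such that
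\[
\sum_lc_l^2=K^2,\qquad\text{and hence}\qquad c_l\le\frac Kj\,\omega(k_l^{-2}).
\]
Define
\begin{gather*}
\psi_j=\sum_lc_l\cos(k_lx_2),\qquad
p_j=\operatorname{Im}\prod_l\Big(1+\mathrm i\,\frac{c_l}{K}\cos(k_lx_2)\Big),\\
b_j=\sum_lc_l\,\theta(k_l^2\tau)\cos(k_lx_2).
\end{gather*}
We have $\|p_j\|_\infty\le\prod_l(1+c_l^2/K^2)^{1/2}<2$. An integer has at most one representation $\sum\epsilon_lk_l$ with $\epsilon_l\in\{0,\pm1\}$. The coefficient of $\cos(k_lx_2)$ in $p_j$ is therefore $c_l/K$, and $p_j\psi_j$ has mean $K/2$. The functions $\psi_j$ and $p_j\psi_j$ have period $2\pi4^{-j}$ and mean squares at most $2K^2$. Consequently
\begin{equation}\label{weak}
\psi_j\rightharpoonup0,\qquad p_j\psi_j\rightharpoonup K/2\qquad\text{weakly in }H .
\end{equation}

The terms of $b_j$ have disjoint supports in time. Between times $t$ and $t'$, each of them changes by at most
\[
Cc_l\min\{1,k_l^2|t-t'|\}\le\frac{CK}{j}\,\omega(|t-t'|),
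\]
because $\omega$ is nondecreasing and concave. At most two terms are nonzero at $t$ or $t'$. Thus
\begin{equation}\label{bj}
\|b_j\|_\omega\le\frac{CK}{j},\qquad
\int_0^{\tau_j}\|b_j(t)\|_\infty^2\,\frac{d\tau}{\tau}\le K^2,\qquad \tau_j:=2k_j^{-2}.
\end{equation}
Also, $b_j$ vanishes unless $0<\tau<\tau_j$.

For $\eps>0$ and large $j$, the function
\[
r_j=\chi\,\big(\eps(3+p_j)+b_j\big)^{1/2}
\]
is smooth, and $\|r_j\|_\omega\le C\sqrt\eps$. The factor $\cos(k\ell\cdot x)$ has norm at most one in $X_\omega$. We can therefore fix a small $\eps$, \emph{independent of $K$}, such that all the functions $a_k$ of Lemma \ref{lam} with $r=r_j$ lie in our ball. That lemma shows that $\F$ contains
\[
A_j=a(\Id+r_j^2E)=A_j^0+a\chi^2b_jE,\qquad
A_j^0=a\big(\Id+\eps\chi^2(3+p_j)E\big).
\]
We take $\eps$ so small that both fields lie between $\frac12a\,\Id$ and $\frac32a\,\Id$.

Let $(y_j,G_j,\gamma_j)$ be a $(J,M)$-motion of $A_j$ that satisfies (\ref{nondeg}), and write $\bar\gamma_j=\gamma_j(t_0)$. Let $Y_j$ be the solution on $J$ with conductivity $A_j^0$, boundary flux $G_j$ and the same initial value as $y_j$. Put $v_j=y_j-Y_j$. This function vanishes for $\tau\ge\tau_j$.

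\medskip\noindent\emph{Step 2: an upper bound for the flux.}
The functions $Y_j$ are bounded in $W(J)$, and the fields $A_j^0$ are uniformly Lipschitz in time. Lemma \ref{key} gives $\|Y_j(t_0)\|\le C$.

For each fixed $j$ the field $A_j$ is smooth. By the same lemma, $y_j$ is bounded in $V$ near $t_0$, and so it is weakly continuous in $V$ there. The left-hand side of
\[
(A_j\nabla y_j,\nabla\gamma_j)=(G_j,\gamma_j)_\Gamma-\la\dot y_j,\gamma_j\ra
\]
is thus continuous near $t_0$, while the right-hand side is bounded almost everywhere by $CM^2$. We conclude that
\begin{equation}\label{upper}
\big|(A_j(t_0)\nabla v_j(t_0),\nabla\bar\gamma_j)\big|\le C_0,
\end{equation}
with $C_0$ independent of $j$ and $K$.

\medskip\noindent\emph{Step 3: compactness of $\partial_1Y_j$.}
The derivatives $\partial_tA_j^0$ and $\partial_iA_j^0$, $i\ne2$, are uniformly bounded, and $Y_j$ is smooth in the interior of $J\times\Omega$. Test its equation with $\partial_tY_j$ times the square of a cut-off function. By the symmetry of $A_j^0$, this bounds $\partial_tY_j$ in $L^2_{\rm loc}$. Now differentiate the equation in $t$, or in $x_i$ with $i\ne2$. Caccioppoli's inequality bounds $\nabla\partial_tY_j$ and $\nabla\partial_iY_j$ in $L^2_{\rm loc}$.

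For a fixed small neighbourhood $J'$ of $t_0$, it follows that
\[
Z_j=a\chi^2\partial_1Y_j\qquad\text{and}\qquad
f_j=\partial_1(a\chi^2\partial_2Y_j)+\sum_{i\ge3}\partial_i(a\chi^2\partial_iY_j)
\]
are bounded in $H^1(J'\times\Omega)$ and in $L^2(J'\times\Omega)$ respectively. In particular the $Z_j$ are equicontinuous in time with values in $H$, and their traces at $t_0$ are relatively compact in $H$. Along a subsequence, $Z_j(t_0)\to Z$ in $H$ and $\bar\gamma_j\to\bar\gamma$ in $V$.

The energy inequality gives $|v_j(t_0)|\le C\|b_j\|_\infty\to0$. We may therefore replace $y_j$ by $Y_j$ when passing to the limit in (\ref{nondeg}). Since $\zeta^4=\kappa\bar a^2\chi^4$, we obtain
\begin{equation}\label{lower}
\Big|\int_\Omega\kappa\,\bar a\,\chi^2Z\,\partial_1\bar\gamma\,dx\Big|\ge\frac1M .
\end{equation}

\medskip\noindent\emph{Step 4: the gradient of $v_j$ at $t_0$.}
We claim that, for every $P\in C_c^\infty(\Omega)$,
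\begin{equation}\label{claim}
\limsup_{j\to\infty}\big|\nabla v_j(t_0)+\kappa P\psi_je_2\big|\le C_K|Z-P| .
\end{equation}
The function $v_j$ has zero boundary flux and satisfies
\begin{align*}
\partial_tv_j-\dv(A_j\nabla v_j)&=\dv(a\chi^2b_jE\nabla Y_j)\\
&=\partial_2(b_jP)+\partial_2\big(b_j(Z_j-P)\big)+b_jf_j .
\end{align*}
By (\ref{bj}), Lemma \ref{key} applies to $A_j$ for every $\tau_0\le\tau_j$, with
\[
h(\tau)=C\tau+C\|b_j(t)\|_\infty,\qquad \Sigma\le CK^2 .
\]
We treat the three source terms separately, each with zero initial value. The third contributes at most $C_K\|b_j\|_\infty\to0$ to $\|v_j(t_0)\|$. By (\ref{bj}), the second contributes at most $C_K\sup_{0\le\tau\le\tau_j}|Z_j(t)-P|$, which tends to $C_K|Z-P|$.

For the first term we construct an approximate solution at each frequency. Let
\[
\Theta(\sigma,x)=-P(x)\int_\sigma^\infty e^{-\bar a(x)(\sigma'-\sigma)}\theta(\sigma')\,d\sigma' .
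\]
This smooth function vanishes for $\sigma\ge2$. It satisfies $\bar a\Theta-\partial_\sigma\Theta=-\theta P$ and $\Theta(0,\cdot)=-\kappa P$. From now on $\theta$ and $\Theta$ are evaluated at $\sigma=k_l^2\tau$. Put
\[
w_l=\frac{c_l}{k_l}\,\Theta\sin(k_lx_2).
\]
Using $A_je_2=a(e_2+r_j^2e_1)$, we compute
\[
\partial_tw_l-\dv(A_j\nabla w_l)=\partial_2\big(c_l\theta\cos(k_lx_2)P\big)+R_l-\dv F_l ,
\]
where
\begin{align*}
F_l&=\frac{c_l}{k_l}\sin(k_lx_2)\,A_j\nabla_x\Theta,\\
R_l&=c_lk_l(a-\bar a)\Theta\sin(k_lx_2)\\
&\qquad-c_l\cos(k_lx_2)\big[\theta\,\partial_2P+\partial_2(a\Theta)+\partial_1(ar_j^2\Theta)\big].
\end{align*}
All these terms vanish for $\tau\ge2k_l^{-2}$. For $0\le\tau\le2k_l^{-2}$ we have $\|a(t)-\bar a\|_\infty\le Ck_l^{-2}$. The derivative $\partial_1(r_j^2)$ is uniformly bounded, because $p_j$ and $b_j$ do not depend on $x_1$. Hence
\[
|R_l|\le C_Pc_l,\quad |F_l(t_0)|\le C_P\frac{c_l}{k_l},\quad
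|F_l(t)-F_l(t_0)|\le C_P\frac{c_l}{k_l}\big(h(\tau)+k_l^2\tau\big).
\]
Consider the exact response to the $l$-th term of $\partial_2(b_jP)$, minus $w_l$. It solves (\ref{lin}) with $F=F_l$, $f=-R_l$ and $G=0$. Lemma \ref{key}, with $\tau_0=2k_l^{-2}$ and $F_0=F_l(t_0)$, bounds its norm in $V$ at $t_0$ by $C_{K,P}\,c_l/k_l$. Moreover,
\[
\big|\nabla w_l(t_0)+\kappa Pc_l\cos(k_lx_2)e_2\big|\le C_P\,c_l/k_l .
\]
Since $\sum_lc_l/k_l\le2K4^{-j}\to0$, summation over $l$ proves (\ref{claim}).

\medskip\noindent\emph{Step 5: conclusion.}
By (\ref{weak}) and the strong convergence of $\nabla\bar\gamma_j$,
\begin{align*}
\big(A_j(t_0)\,\kappa P\psi_je_2,\nabla\bar\gamma_j\big)
&=\int_\Omega\kappa\bar aP\psi_j\big(\partial_2\bar\gamma_j+\eps\chi^2(3+p_j)\partial_1\bar\gamma_j\big)dx\\
&\longrightarrow\frac{\eps K}{2}\int_\Omega\kappa\,\bar a\,\chi^2P\,\partial_1\bar\gamma\,dx .
\end{align*}
By (\ref{upper}) and (\ref{claim}), the modulus of this limit is at most $C_0+C_K|Z-P|$. Let $P\to Z$ in $H$ and use (\ref{lower}). We get $\eps K\le2MC_0$. This is impossible, because $K$ is arbitrary and $\eps$, $M$, $C_0$ do not depend on it.
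\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
We need one more family of exceptional sets. Let $\F'(J,M)$ consist of those $a\in X_\omega^+$ that have a $(J,M)$-motion with
\[
\nabla y\otimes\nabla\gamma=0\ \text{ a.e.},\qquad
\min_J|\nabla\gamma(t)|\ge\frac1M,\qquad
\|y-y_\Omega\|_{L^2(J;H)}\ge\frac1M ,
\]
where $y_\Omega(t)$ is the spatial mean of $y(t)$. The compactness argument above shows that $\F'(J,M)$ is closed in $X_\omega^+$. It contains no polynomial. Indeed, solutions of a parabolic equation with analytic coefficients are analytic in $x$ in the interior \cite{Fri}. For almost every $t$ the gradient of $y(t)$ would vanish on a set of positive measure, and hence on all of $\Omega$. Thus $\F'(J,M)$ is nowhere dense.

Remove from $X_\omega^+$ all the sets $\F(J,M,t_0,\zeta,e)$ and $\F'(J,M)$, with the following choice of parameters. The point $t_0$ and the endpoints of $J$ are rational. The vector $e$ ranges over a countable dense subset of the sphere. The function $\zeta$ ranges over a countable subset of $C_c^\infty(\Omega)$ that is uniformly dense in $C_0(\Omega)$. By Proposition \ref{spike} and Baire's theorem, what remains is a dense $G_\delta$ set.

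Let $a$ belong to it, and let $y,G,\gamma$ be as in the statement. On each subinterval $J$ with rational endpoints they form a $(J,M)$-motion for all large $M$. Hence $\Pi(y(t_0),\gamma(t_0))=0$ for all the chosen parameters, and by continuity for all $t_0\in J$. Whenever $y(t)\in V$, the density of the functions $\zeta$ gives $\partial_ey(t)\,\partial_e\gamma(t)=0$ almost everywhere, for a dense set of directions $e$. A product of two linear forms vanishes identically only if one of them does. Therefore $\nabla y\otimes\nabla\gamma=0$ almost everywhere.

Since $a\notin\F'(J,M)$ for all $M$, we conclude that $y=y_\Omega$ on $J$. The equation then gives $\partial_ty=0$. As the subinterval is arbitrary, $y$ is constant.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
To see that (ii) implies (iii), start the closed loop from a nonconstant $y_0\in V\cap S$. If (i) fails, choose $a$ as in Theorem \ref{generic} with
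\[
\Big\|a-\frac{\lambda+\Lambda}{2}\Big\|_\omega<\min\Big\{1,\frac{\Lambda-\lambda}{2}\Big\}.
\]
Then $a\in\A_\omega$. Every motion on $S$ satisfies $\la\dot y,\gamma_i\ra=0$ for all $i$, and some $\gamma_i$ is nonconstant. So (iii) fails for this $a$.
\end{proof}

The framework of \cite{Lev05} also admits nonlinear surfaces. Those with a sufficiently regular normal meet the same obstruction.

\begin{cor}\label{nonlin}
Let $a$ be as in Theorem \ref{generic}. Let $\mathcal D\subset H$ be open and let $\tilde s:\mathcal D\to\R$ be continuously differentiable. Suppose that its gradient $\tilde s'$ is locally H\"older continuous from $\mathcal D$ into $H^2(\Omega)$, and that $\tilde s'(v)$ is never a constant function. If a solution of (\ref{lin}) with $F=0$, $f=0$ and $G\in L^\infty(J;L^2(\Gamma))$ stays in $\{\tilde s=0\}$ on $J$, then it is constant.
\end{cor}

\begin{proof}
By \cite[Theorem 4.2]{DER} there is $p>2$ such that solutions with zero initial value and right-hand side in $L^p(J;V')$ belong to $L^p(J;V)\cap W^{1,p}(J;V')$. By interpolation, they are H\"older continuous in $H$. We apply this to $y$ times a cut-off function in time. It follows that $\gamma(t)=\tilde s'(y(t))$ is H\"older continuous in $H^2$ on interior subintervals of $J$. The chain rule gives $\la\dot y,\gamma\ra=0$ almost everywhere, and Theorem \ref{generic} applies.
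\end{proof}

\begin{rem}
For $n=1$ the gain in Theorem \ref{main} depends on the conductivity only through $\lambda$ and $\Lambda$. Statement (ii) therefore holds for every closed-loop solution of a quasilinear equation with heat flux $\alpha(t,x,y,y_x)y_x$, where $\alpha$ is any Borel function with values in $[\lambda,\Lambda]$. Indeed, such a solution solves (\ref{pde}) for some measurable $a$.
\end{rem}

\section{An application}\label{sec4}

The conclusions of \cite{Lev05} ask how sliding motions under boundary control are related to the equivalent control and to real motions. For (\ref{pde}) the theorems above give the following answer. The existence assertion in part (a) is of the type obtained in \cite{Lev05,Lev13}, and is included for comparison with (b) and (c).

\begin{cor}\label{eq}
Let $a$ be any conductivity, let the data have size $R$, and let $y_0\in S$.
\begin{itemize}
\item[(a)] Exactly one control $u_{\rm eq}\in L^2(0,T)^m$ keeps the solution $y$ of (\ref{pde}) on $S$. It is given by $u_{\rm eq}=-\phi$, with $\phi$ as in (\ref{zdot}). The relay motions $y_\rho$ satisfy $|s(y_\rho(t))|\le C/\rho$ and converge to $y$ weakly in $W(0,T)$ as $\rho\to\infty$.
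\item[(b)] If (i) holds, $a\in\A_\omega$ and $y_0\in V$, then $u_{\rm eq}$ is bounded and $y_\rho=y$ for all large $\rho$.
\item[(c)] If $a$ is as in Theorem \ref{generic} and $q=f=0$, then $u_{\rm eq}$ is essentially unbounded on every interval on which $y$ is nonconstant.
\end{itemize}
\end{cor}

\begin{proof}
The proof of (\ref{apriori}) used no regularity of $a$. Since $z(0)=0$, it gives $|z|\le C/\rho$ and bounds the relay motions and their controls in $W(0,T)\times L^2$. Every weak limit is a motion on $S$, and (\ref{zdot}) shows that its control is $-\phi$. The difference of two such motions solves the homogeneous problem with a control that satisfies $|u|\le C\|y\|$. It obeys (\ref{yen}) without the constant term, and so it vanishes by Gronwall's lemma. This proves (a). Parts (b) and (c) follow from Theorems \ref{main} and \ref{generic}.
\end{proof}

Now let $V_k$ be increasing finite-dimensional subspaces of $V$ with dense union. The $k$-th Faedo--Galerkin system is the variational form of (\ref{pde}) with $y_k(t)\in V_k$, test functions in $V_k$ and control $u_k$.

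\begin{cor}\label{gal}
\begin{itemize}
\item[(a)] If (\ref{dini}) holds and the weights belong to every $V_k$, then statement (ii) holds for the Faedo--Galerkin systems, with $\rho_0$ and $C$ independent of $k$.
\item[(b)] Let $a$ be as in Theorem \ref{generic}, let $q=f=0$ and let $d$ be bounded. Suppose that $y_k(0)$ converges in $H$ to a nonconstant function and that $s(y_k(t))\to0$ for almost every $t$. Then
\[
\operatorname*{ess\,sup}_{0<t<T}\frac{|u_k(t)|}{1+|y_k(t)|}\longrightarrow\infty .
\]
\end{itemize}
\end{cor}

\begin{proof}
For (a), repeat the proof of Lemma \ref{key} with $L$ the operator of the form restricted to $V_k$. The constants do not change. The proof that (i) implies (ii) uses only this lemma and the test functions $y_k$ and $\gamma_i$.

For (b), suppose that the quotient is bounded along a subsequence. By (\ref{yen}), $y_k$ is then bounded in $L^\infty(0,T;H)\cap L^2(0,T;V)$, and so $u_k$ is bounded in $L^\infty$. A weak limit is a nonconstant motion on $S$ with a bounded control. This contradicts Theorem \ref{generic}.
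\end{proof}

\begin{rem}
In \cite{Lev05} the growth hypothesis is checked for the Laplacian by bounding the gain pointwise in terms of $|y_k(t)|$. Part (b) shows that for $n\ge2$ such a bound cannot extend to all continuous conductivities, whatever subspaces are used. The convergence theorem of \cite{Lev05} is not affected, because its hypothesis involves only $L^2$ norms of the controls.
\end{rem}

\begin{rem}
The obstruction also appears among smooth media. Suppose that (i) fails, and fix $q=f=d=0$ and a nonconstant $y_0\in S$. Approximate the conductivity used at the end of the proof of Theorem \ref{main} by smooth ones in $X_\omega$. These eventually belong to $\A_\omega$. The supremum norms of their equivalent controls tend to infinity, since otherwise a weak limit would contradict Theorem \ref{generic}. Thus no actuator of finite amplitude serves all smooth members of the class.
\end{rem}

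\section{Conclusions and future work}

We have characterized the classes $\A_\omega$ of uncertain conductivities for which bounded Neumann controls can enforce ideal sliding, on a finite horizon and for surfaces satisfying Hypothesis \ref{hyp}. In one dimension, or under the square Dini condition, a relay driven by the sliding variable suffices. Otherwise a generic medium has no nonconstant source-free sliding motion with bounded flux, although the relay still keeps a motion that starts on the surface within $O(1/\rho)$ of it.

Three questions are left open. We have assumed no regularity in space, and it would be useful to know exactly how much spatial regularity compensates for roughness in time. Quasilinear equations in dimension $n\ge2$ require control of the time modulus of the solution, uniformly in the gain. Finally, an infinite horizon calls for robust stability of the sliding dynamics, which we have not studied.

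\end{document}
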